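\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\def\opt{\mathsf{OPT}}
\def\cA{\mathcal{A}}
\def\cB{\mathcal{B}}
\def\cG{\mathcal{G}}
\def\cJ{\mathcal{J}}
\def\cT{\mathcal{T}}
\def\bbE{\mathbb{E}}
\def\bbZ{\mathbb{Z}}

\title{Which Multi-Server Jobs Can Be Scheduled Online?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider preemptive online scheduling of multi-server jobs on $K$ servers to minimize the total flow time, and ask how the optimal competitive ratio depends on the set $S$ of server needs that jobs may have. Earlier worst case guarantees without extra resources take $K$ and all needs to be powers of $2$. We show that for every fixed $K$ and $S$, exactly one of four things happens. With job sizes at most $W$, the optimal ratio is $1$, or $\Theta(\log W)$, or $\Theta(W)$, or else it is $\Theta(\sqrt n)$ on $n$ jobs for every fixed $W$, even $W=1$. The constants depend on $K$ and $S$. The upper bounds are deterministic and the lower bounds hold for randomized algorithms. The case is determined by the polytope of feasible packings. The ratio is at most logarithmic exactly when this polytope is a simplex. It is bounded in $n$ exactly when one fractional online rule minimizes the workloads of all facets simultaneously. We do not have a finite test for the last condition in general, but we settle it for several natural families. In particular, a set of needs has a ratio bounded in $n$ for every $K$ if and only if it is a divisibility chain, and when all needs $1,\dots,K$ are allowed, the ratio is bounded in $n$ if and only if $K\le5$.
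\end{abstract}

\section{Introduction}
A multi-server job holds a fixed number of servers, its \emph{need}, whenever it is processed. With $K$ servers, a scheduler has to choose in each slot a set of jobs whose needs add up to at most $K$. The operator of a cluster has little control over when jobs arrive. It does, however, decide which needs may be requested. We call this set $S$ the \emph{menu}, and we ask what the choice of menu costs in terms of worst case flow time.

Most work on multi-server jobs assumes stochastic arrivals. There, the MaxWeight policy \cite{TE} is throughput optimal for every menu \cite{MSY}. When the needs divide $K$, the ServerFilling and DivisorFilling policies can keep all servers busy, and their SRPT versions have optimal mean flow time in heavy traffic \cite{GSHS}.

The worst case model that we use is due to Vaze \cite{Vaze}. With $K$ and all needs powers of $2$, that paper gives a lower bound of $\Omega(K)$ on the competitive ratio, an upper bound of $K+1$ for unit sizes, and an upper bound of $O(K\log(KW))$ for sizes up to $W$. It treats other needs only for unit sizes and with twice as many servers as the optimum. The menu $S=\{1\}$ is the classical problem of identical machines, where the ratio is $\Theta(\log W)$ for $K\ge2$ \cite{LR}. Lyakh \cite{Lyakh} finds exact ratios for needs $2$ and $3$ on five servers in a different model, with no preemption, hidden sizes and restricted arrivals. General packing constraints have been studied with speed augmentation \cite{IKM}. Without augmentation, no bounded ratio is possible when each job is restricted to its own subset of machines \cite{GK}. To our knowledge, the dependence of the ratio on the menu has not been studied.

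One might expect powers of $2$ to be only a technical convenience. They are not. Suppose that jobs need either $2$ or $3$ servers. With $12$ servers the optimal ratio is $\Theta(\log W)$, and with $14$ it is $\Theta(W)$. With $13$ servers it grows as $\sqrt n$ with the number $n$ of jobs, even if all jobs have size $1$.

Our analysis borrows from the control of queueing networks. There, a workload is attached to each facet of the capacity region \cite{Meyn,SW}, and pathwise minimal solutions are sought for relaxed workload models. Such solutions exist in dimension two \cite{MeynBook}. We show that pathwise minimality, in the unrelaxed fractional model, is exactly what a bounded competitive ratio requires. Our bound for MaxWeight uses the usual quadratic drift, which has been applied to adversarial arrivals in \cite{Neely,LM}. The logarithmic bounds adapt the arguments of \cite{LR,Vaze}.

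\subsection{Our Contributions}
\begin{itemize}
\item We find all the ways in which the optimal ratio can grow for fixed $K$ and $S$ (Theorem \ref{thm:main}). It is $1$, $\Theta(\log W)$, $\Theta(W)$, or $\Theta(\sqrt n)$ for fixed $W$. No intermediate rate occurs, and randomization does not change the rate.

\item We show that the ratio is at least $W/(2K)$ as soon as the packing polytope is not a simplex. For example, with needs $1,2,4,\dots,2^r$, $r\ge1$, the ratio is logarithmic in $W$ if $2^r$ divides $K$, and linear in $W$ otherwise.

\item We show that the ratio is bounded in $n$ if and only if the menu has a property that we call \emph{coherence}. For unit sizes, the ratio is at most $3K|S|$ with coherence and $\Theta(\sqrt n)$ without it. In the second case MaxWeight attains the optimal order.

\item We prove coherence whenever the polytope has at most two non-coordinate facets, and show that for menus of two needs this is also necessary. Divisibility chains are exactly the menus that are coherent for every $K$. The full menu $\{1,\dots,K\}$ is coherent exactly when $K\le5$.
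\end{itemize}

\section{System Model}
Fix $K$ and a nonempty menu $S\subseteq\{1,\dots,K\}$, and let $d=|S|$. Time is slotted. A job $j$ of the finite input $\cJ$ arrives at the start of a slot and reveals its need $s_j\in S$ and its size $w_j\in\{1,\dots,W\}$. In each slot, a schedule processes a set of present jobs of total need at most $K$. Job $j$ departs at the end of the $w_j$-th slot in which it is processed. Preemption and migration are free. A job of size $1$ is a \emph{unit job}.

Let $N_\cA(t)$ be the number of jobs that remain with a schedule or algorithm $\cA$ at the end of slot $t$. The total flow time is
\[
F_\cA=|\cJ|+\sum_t N_\cA(t).
\]
The optimal offline schedule is $\opt$, and $F_\opt\ge w(\cJ):=\sum_jw_j$. An online algorithm does not know the future arrivals, or whether there are any. It is $c$-competitive if $\bbE F_\cA\le cF_\opt$ on every input, where the input is fixed before the random choices are made. Let $\mu(W)$ be the infimum of such $c$ over randomized online algorithms. Let $\mu(W,n)$ be the same quantity for inputs of at most $n$ jobs.

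A \emph{configuration} is a vector $z\in\bbZ_{\ge0}^S$ with $\sum_s sz_s\le K$. The \emph{packing polytope} $P$ is the convex hull of the configurations. We write $e_s$ for a unit vector, $|x|$ for the sum of the coordinates of $x$, and $m_s=\lfloor K/s\rfloor$. Since $P$ is full dimensional and downward closed in the nonnegative orthant,
\[
P=\{x\ge0:\ y\cdot x\le1\ \text{ for all } y\in Y\},
\]
where $Y$ has one nonnegative vector for each facet that is not of the form $x_s=0$. From now on, \emph{facet} means a member of $Y$. A configuration $z$ is \emph{$y$-tight} if $y\cdot z=1$. Note that $y_s\le1/m_s\le1$, and that $|x|\le K$ on $P$. The largest value of $x_s$ on $P$ is $m_s$, so
\begin{equation}\label{eq:simplex}
|Y|=1\iff \sum_s z_s/m_s\le1\ \text{ for every configuration } z.
\end{equation}
For $U\subseteq S$, the polytope $P_U$ of the menu $U$ consists of the points of $P$ supported on $U$.

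Let $q_\cA(t)$ be the vector whose coordinate $s$ is the total remaining size of the jobs of need $s$ at the end of slot $t$. We call $y\cdot q_\cA(t)$ the \emph{$y$-workload}. One slot of processing lowers it by at most $1$. Moreover,
\begin{equation}\label{eq:count}
N_\cA(t)\le|q_\cA(t)|,\qquad y\cdot q_\cA(t)\le|q_\cA(t)|\le WN_\cA(t).
\end{equation}

We also use a fractional version of the problem. A \emph{work sequence} is a finite sequence $\alpha=(\alpha_1,\dots,\alpha_T)$ of vectors in $\bbZ_{\ge0}^S$. A \emph{fractional schedule} for it consists of points $x_1,\dots,x_T\in P$ such that $q(t)=\sum_{\tau\le t}(\alpha_\tau-x_\tau)\ge0$ for all $t$. Let $v_y(\alpha)$ be the least value of $y\cdot q(T)$ over fractional schedules. A \emph{rule} is an online fractional schedule. That is, it assigns a point $x(\alpha)\in P$ to each work sequence, so that the points assigned to the prefixes of $\alpha$ form a fractional schedule for $\alpha$. We write $q(\alpha)$ for the resulting $q(T)$.

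\begin{definition}
The menu $S$ is \emph{coherent} for $K$ if some rule satisfies $y\cdot q(\alpha)=v_y(\alpha)$ for all work sequences $\alpha$ and all $y\in Y$.
\end{definition}

Our main result is the following.

\begin{theorem}\label{thm:main}
For every $K$ and $S$, exactly one of the following holds. The implied constants depend only on $K$ and $S$.
\begin{enumerate}
\item $|Y|=1$. Then $\mu(W)=1$ if $\min S>K/2$, and $\mu(W)=\Theta(\log 2W)$ otherwise.
\item $|Y|\ge2$ and $S$ is coherent. Then $W/(2K)\le\mu(W)\le3dKW$.
\item $S$ is not coherent. Then $\Omega(\sqrt n)\le\mu(W,n)\le5dKW\sqrt n$ for every $W\ge1$.
\end{enumerate}
All upper bounds are attained by deterministic algorithms.
\end{theorem}

The lower bounds are in Section \ref{sec:lb}. The upper bounds are in Section \ref{sec:alg}, where the proof is completed.

\section{WarmUp}
Let $S=\{2,3\}$. The facets for three consecutive values of $K$ are as follows.
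\begin{center}
\begin{tabular}{c|l|c}
$K$ & facets & optimal ratio\\ \hline
$12$ & $2x_2+3x_3\le12$ & $\Theta(\log W)$\\
$13$ & $2x_2+3x_3\le13$, \ $x_2+x_3\le6$, \ $x_2+2x_3\le8$ & $\Theta(\sqrt n)$\\
$14$ & $2x_2+3x_3\le14$, \ $x_3\le4$ & $\Theta(W)$
\end{tabular}
\end{center}

To see what goes wrong at $K=13$, take $y=(1/6,1/6)$ and $y'=(1/8,1/4)$. The nonzero vertices of $P$ are $(6,0)$, $(5,1)$, $(2,3)$ and $(0,4)$, so $(y+y')\cdot x\le15/8$ on $P$. Release $6h$ unit jobs of need $2$ and $4h$ of need $3$. In $h$ slots, a deterministic algorithm lowers one of the two workloads by at most $15h/16$. Suppose that it is the $y$-workload. The adversary uses $(6,0)$ in these slots. It then releases five jobs of need $2$ in each of $4h$ slots and uses $(5,1)$. It is now empty and has been $y$-tight throughout, so the algorithm has $y$-workload at least $h/16$. For $y'$, the adversary uses $(0,4)$ and then $(2,3)$ in the same way. A long stream of small jobs then makes the algorithm pay for its backlog.

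The last two steps work for every menu, and we record them as lemmas.

\begin{lemma}\label{lem:fill}
Let $y\in Y$. Suppose that all jobs arrive by slot $T$, and that the jobs remaining with a schedule $\cB$ after slot $T$ are unit jobs. We can release at most $K$ unit jobs in each of the next $N_\cB(T)$ slots, and continue $\cB$, so that $\cB$ is $y$-tight in these slots and is empty at $T'=T+N_\cB(T)$. Every schedule $\cA$ then has
\[
y\cdot q_\cA(T')\ge y\cdot q_\cA(T)-y\cdot q_\cB(T).
\]
\end{lemma}
\begin{proof}
The facet $y$ does not lie in the hyperplane $x_s=0$. So for each $s\in S$ there is a $y$-tight configuration $z^s$ with $z^s_s\ge1$. Give each remaining job of $\cB$ one slot. If its need is $s$, release the unit jobs $z^s-e_s$ in that slot and process $z^s$. In none of these slots does $\cA$ lower its $y$-workload by more than $\cB$ does.
\end{proof}

\begin{lemma}\label{lem:stream}
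Suppose that all jobs of an input arrive by slot $T$, and let $\cB$ be a schedule for it with flow time $F_\cB$. For every $H$, we can add at most $KH$ unit jobs after slot $T$ so that, on the new input,
\[
F_\cA\ge HN_\cA(T)\ \text{ for every }\cA,\qquad F_\opt\le F_\cB+H(N_\cB(T)+K).
\]
In particular, if $\cA$ is $c$-competitive, then $\bbE N_\cA(T)\le c\,(N_\cB(T)+K)$.
\end{lemma}
\begin{proof}
Let $a=\min S$. Release $m_a$ unit jobs of need $a$ in each of the slots $T+1,\dots,T+H$. No configuration has more than $m_a$ jobs, so $N_\cA$ does not decrease in these slots. An offline schedule can pause $\cB$ for $H$ slots and process the new jobs on arrival. For the last claim, let $H\to\infty$.
\end{proof}

\section{Lower Bounds}\label{sec:lb}
We first show that a second facet is enough to rule out a logarithmic ratio.

\begin{theorem}\label{thm:lblin}
If $|Y|\ge2$, then $\mu(W)\ge W/(2K)$.
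\end{theorem}

The proof needs a facet whose workload is served slowly whenever the number of processed jobs is largest.

\begin{lemma}\label{lem:sub}
If $|Y|\ge2$, there are a menu $U\subseteq S$, with least need $a$, and a facet $y$ of $P_U$ such that $m_ay_a<1$.
\end{lemma}
\begin{proof}
Let $U\subseteq S$ be a minimal menu with at least two facets. Then $|U|\ge2$, and $U\setminus\{a\}$ has one facet. By \eqref{eq:simplex}, some configuration $z$ on $U$ has $\sum_sz_s/m_s>1$. Nothing fits beside $m_a$ jobs of need $a$, so $\lambda=1-z_a/m_a$ is positive. Suppose that $y_a=1/m_a$ for every facet $y$ of $P_U$. Then $(z-z_ae_a)/\lambda$ satisfies every facet inequality, so it lies in $P_{U\setminus\{a\}}$. By \eqref{eq:simplex}, $\sum_{s\ne a}z_s/m_s\le\lambda$. This contradicts the choice of $z$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lblin}]
Take $U,a,y$ from Lemma \ref{lem:sub}. A lower bound for $U$ is a lower bound for $S$, so assume that $S=U$. Put $m=m_a$ and $\gamma=1-my_a>0$, and fix a $y$-tight configuration $z$. Let $\cA$ be $c$-competitive.

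The input consists of identical rounds with two phases each. We define a schedule $\cB$ along with it.
\begin{enumerate}
\item The first phase has $W$ slots. In its first slot, $z_s$ jobs of need $s$ and size $W$ arrive, for each $s$. In each of its slots, $m$ unit jobs of need $a$ arrive. Here $\cB$ processes the jobs of size $W$.
\item The second phase is the continuation of Lemma \ref{lem:fill}, in which $\cB$ clears the $mW$ unit jobs.
\end{enumerate}
The schedule $\cB$ is $y$-tight in every slot and is empty after every round. So the $y$-workload that arrives in a round equals the length of the round.

Fix a round. Let $X$ be the number of slots of its first phase in which $\cA$ processes fewer than $m$ jobs of need $a$. At least $X$ unit jobs remain with $\cA$ at the end of this phase. Now consider the schedule that follows $\cB$ in earlier rounds, and processes the unit jobs on arrival in this phase. It has $|z|\le K$ jobs at the end of the phase. Lemma \ref{lem:stream}, applied to the input cut off there, gives $\bbE X\le2Kc$.

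In the other $W-X$ slots of the phase, $\cA$ uses the configuration $me_a$, which lowers the $y$-workload by $1-\gamma$. Hence each round raises the expected $y$-workload of $\cA$ by at least $\gamma(W-2Kc)$. On the other hand, $\cB$ is empty after each round. By Lemma \ref{lem:stream} and \eqref{eq:count}, the expected $y$-workload of $\cA$ is then at most $WKc$. The number of rounds is arbitrary, so $W\le2Kc$.
\end{proof}

Next we show that any failure of coherence, however small, forces a ratio of order $\sqrt n$.

\begin{theorem}\label{thm:lbsqrt}
If $S$ is not coherent, then $\mu(1,n)=\Omega(\sqrt n)$.
\end{theorem}

\begin{lemma}\label{lem:gap}
If $S$ is not coherent, there are $\delta,C>0$ and a positive integer $h_0$ with the following property. For every positive multiple $h$ of $h_0$ and every randomized online algorithm $\cA$, there are an input of at most $Ch$ unit jobs and a slot $T'\le Ch$ such that some schedule finishes all jobs by $T'$, while $\bbE N_\cA(T')\ge\delta h$.
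\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:lbsqrt}]
The schedule in Lemma \ref{lem:gap} has flow time at most $C^2h^2$. Apply Lemma \ref{lem:stream} at $T'$ with $H=h^2$. The new input has at most $(C+K)h^2$ jobs, and
\[
\bbE F_\cA\ge\delta h^3,\qquad F_\opt\le(C^2+K)h^2.
\]
For large $n$, take the largest multiple $h$ of $h_0$ with $(C+K)h^2\le n$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:gap}]
\emph{A finite witness.} The assignments of a point $x(\alpha)\in P$ to every work sequence form a compact product space. Coherence says that some assignment satisfies $q(\alpha)\ge0$ and $y\cdot q(\alpha)\le v_y(\alpha)$ for all $\alpha$ and $y$. Each of these constraints defines a closed set. So finitely many of them are already inconsistent. Let $\cT$ consist of the sequences in these constraints and their prefixes. The rules defined on $\cT$ form a compact set, on which
\[
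\max_{\alpha\in\cT,\,y\in Y}\big(y\cdot q(\alpha)-v_y(\alpha)\big)
\]
is continuous and positive. Let $\delta>0$ be its minimum.

Each $v_y(\alpha)$ is the value of a rational linear program. It is therefore attained by points $x_\tau$ that are rational convex combinations of configurations. Let $h_0$ be a common denominator of their coefficients, over all $\alpha\in\cT$ and $y\in Y$.

\emph{Scaling.} For $\alpha=(\alpha_1,\dots,\alpha_T)\in\cT$, define an input $\sigma_\alpha$ with $T$ blocks of $h$ slots. The unit jobs $h\alpha_\tau$ arrive in the first slot of block $\tau$. Let $x(\alpha)\in P$ be the expected average of the $h$ configurations that $\cA$ uses in block $T$. As $\cA$ is online, its behaviour in the first $\tau$ blocks depends only on $\alpha_1,\dots,\alpha_\tau$. So $x(\cdot)$ is a rule on $\cT$, with $hq(\alpha)=\bbE q_\cA(hT)$. Hence there are $\alpha\in\cT$ and $y\in Y$ such that, on $\sigma_\alpha$,
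\[
\bbE\,y\cdot q_\cA(hT)\ge hv_y(\alpha)+\delta h.
\]

Let $x_1,\dots,x_T$ be the fractional schedule chosen above for $v_y(\alpha)$. Each $hx_\tau$ is a sum of $h$ configurations. Let $\cB$ use these in block $\tau$. The jobs are available, since all arrivals of a block occur in its first slot. Thus $y\cdot q_\cB(hT)=hv_y(\alpha)$. Now apply Lemma \ref{lem:fill}. At the resulting slot $T'$, the schedule $\cB$ is empty, and $\bbE N_\cA(T')\ge\bbE\,y\cdot q_\cA(T')\ge\delta h$ by \eqref{eq:count}. Both $T'$ and the number of jobs are at most $Ch$, where $C$ depends only on $\cT$ and $K$.
\end{proof}

The remaining lower bound is that of Leonardi and Raz \cite{LR} for identical machines. The Appendix gives a short proof in our slotted model.

\begin{theorem}\label{thm:lblog}
If $\min S\le K/2$, then $\mu(W)=\Omega(\log 2W)$.
\end{theorem}

\noindent\emph{Discussion:} The two new bounds come from different conflicts. In Theorem \ref{thm:lblin}, keeping the number of jobs small conflicts with keeping one workload small. These quantities are comparable up to a factor of order $W$, which limits the damage. In Theorem \ref{thm:lbsqrt}, the workloads conflict with one another, and the damage grows with the input.

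\section{Algorithms}\label{sec:alg}
Each algorithm below processes at least one job whenever a job is present. It therefore has $N_\cA(t)>0$ in at most $w(\cJ)$ slots. So for $\beta\ge1$ and $\beta'\ge0$,
\begin{equation}\label{eq:local}
N_\cA(t)\le\beta N_\opt(t)+\beta'\ \text{ for all } t
\quad\Longrightarrow\quad
F_\cA\le\beta F_\opt+\beta'w(\cJ)\le(\beta+\beta')F_\opt.
\end{equation}
In this section, $\alpha_{t,s}$ is the total size of the jobs of need $s$ that arrive in slot $t$.

\subsection{Algorithm Track}
Let $S$ be coherent, and fix a rule that shows this. Let $x_t$ and $q(t)$ be its service and its queue on $\alpha_1,\alpha_2,\dots$. We round the $x_t$ to configurations $z_t$ by a standard use of Carath\'eodory's theorem, keeping the lag $\ell(t)=\sum_{\tau\le t}(x_\tau-z_\tau)$ in $dP$.

Initially $\ell(0)=0$. In slot $t$, the point $\ell(t-1)+x_t$ lies in $(d+1)P$. It is therefore a nonnegative combination of $d+1$ configurations, with coefficients that sum to $d+1$. Let $z_t$ be one whose coefficient is at least $1$. Then $\ell(t)\in dP$.

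\medskip
\noindent\textbf{Track:} In slot $t$, for each $s$, process $z_{t,s}$ jobs of need $s$, or all of them if fewer are present. If this selects no job and some job is present, process any one job.

\begin{theorem}\label{thm:track}
If $S$ is coherent, then \textbf{Track} is $3dKW$-competitive.
\end{theorem}
\begin{proof}
Let $\cA$ be \textbf{Track}, and fix $s$ and $t$. Let $t_0\le t$ be the last slot in which fewer than $z_{t_0,s}$ jobs of need $s$ were present, or $0$ if there is none. Then $q_{\cA,s}(t_0)\le KW$. Since $q(t_0)$ and $\ell(t_0)$ are nonnegative,
\[
q_{\cA,s}(t)\le KW+\sum_{t_0<\tau\le t}(\alpha_{\tau,s}-z_{\tau,s})\le KW+q_s(t)+\ell_s(t).
\]
Summing over $s$ gives $N_\cA(t)\le dKW+|q(t)|+dK$.

Any schedule $\cB$ is also a fractional schedule. By coherence and \eqref{eq:count}, every $y\in Y$ has $y\cdot q(t)\le y\cdot q_\cB(t)\le WN_\cB(t)$. So $q(t)\in WN_\cB(t)\,P$, and $|q(t)|\le KWN_\cB(t)$. Hence
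\begin{equation}\label{eq:track}
N_\cA(t)\le KWN_\cB(t)+2dKW.
\end{equation}
Take $\cB=\opt$ and apply \eqref{eq:local}.
\end{proof}

\begin{remark}\label{rem:makespan}
Coherence can be stated without fractions or facets. \emph{A menu is coherent if and only if some online algorithm for unit jobs always has a makespan within an additive constant of the optimal makespan.} For a coherent menu, \eqref{eq:track} gives the constant $2dK$. For any other menu, Lemma \ref{lem:gap} gives an expected excess of at least $\delta h/K$, with $h$ arbitrarily large.
\end{remark}

\subsection{Algorithm MaxWeight}
\textbf{MaxWeight} \cite{TE,MSY}: In slot $t$, let $Q=q_\cA(t-1)+\alpha_t$, and choose a configuration $z$ that maximizes $Q\cdot z$. For each $s$, process $z_s$ jobs of need $s$, or all of them if fewer are present.

\begin{theorem}\label{thm:mw}
For every menu, \textbf{MaxWeight} is $5dKW\sqrt n$-competitive on inputs of at most $n$ jobs.
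\end{theorem}
\begin{proof}
Let $u(t)=(q_\cA(t)-q_\opt(t)-KW\mathbf1)^+$, with the positive part taken in each coordinate. Consider slot $t$. Write $u=u(t-1)$, let $z'$ be the configuration of $\opt$, and let $p_t$ be the number of jobs present with $\opt$ during the slot. If $\cA$ has fewer than $z_s$ jobs of need $s$, then $u_s(t)=0$. Otherwise $q_{\cA,s}-q_{\opt,s}$ changes by $z'_s-z_s$. In both cases,
\[
u(t)\le(u+z'-z)^+.
\]
If $p_t=0$, then $z'=0$ and $u(t)\le u$.

Suppose that $p_t\ge1$. Every coordinate of $Q-u$ lies between $0$ and $Wp_t+KW$. Since $Q\cdot z'\le Q\cdot z$,
\[
u\cdot(z'-z)\le(Q-u)\cdot(z-z')\le K(Wp_t+KW)\le2K^2Wp_t.
\]
Also $\|z'-z\|_2^2\le2K^2$. So $\|u(t)\|_2^2\le\|u\|_2^2+6K^2Wp_t$.

As $\sum_tp_t=F_\opt$, we get $\|u(t)\|_2^2\le6K^2WF_\opt$ for all $t$. By \eqref{eq:count},
\[
N_\cA(t)\le WN_\opt(t)+dKW+K\sqrt{6dWF_\opt}.
\]
Finally, $w(\cJ)$ is at most $F_\opt$ and at most $nW$, so it is at most $\sqrt{nWF_\opt}$. By \eqref{eq:local}, the ratio is at most $W+dKW+KW\sqrt{6dn}\le5dKW\sqrt n$.
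\end{proof}

\subsection{Algorithm Batch}
Let $|Y|=1$. The \emph{effective size} of job $j$ is $Kw_j/m_{s_j}\in[1,KW]$. The job has \emph{class} $k$ if its effective size lies in $[2^k,2^{k+1})$. Classes do not change over time, and there are $L=\lfloor\log_2KW\rfloor+1$ of them. Order the jobs of each need by class, and within a class by arrival, with ties broken in a fixed way. Put $M=\sum_sm_s$.

\medskip
\noindent\textbf{Batch:} Find the least $k$ for which some need $s$ has at least $m_s$ present jobs of class at most $k$. Process the first $m_s$ jobs of that need. If there is no such $k$, process the first job of any need that is present.

\begin{theorem}\label{thm:batch}
If $|Y|=1$, then \textbf{Batch} is $(2+M(2L+1))$-competitive.
\end{theorem}
\begin{proof}
Let $V_k^\cA$ be the sum of $K\cdot(\text{remaining size})/m_{s_j}$ over the jobs of class $k$ that remain with $\cA$. Let $\Delta_k=\sum_{i\le k}(V_i^\cA-V_i^\opt)$. We claim that $\Delta_k\le M2^{k+1}$ at the end of every slot.

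Arrivals do not change $\Delta_k$. If some need $s$ has $m_s$ present jobs of class at most $k$, then $\cA$ lowers $\sum_{i\le k}V_i^\cA$ by $K$. By \eqref{eq:simplex}, $\opt$ lowers its own sum by at most $K$, so $\Delta_k$ does not increase. Otherwise $\cA$ has fewer than $M$ jobs of class at most $k$, and the claim holds directly.

A job is processed only when it is among the first $m_s$ present jobs of its need and class, and it stays among them until it departs. So each class has at most $M$ partly processed jobs. Summation by parts now gives
\begin{align*}
N_\cA\le ML+\sum_{k=0}^{L-1}\frac{V_k^\cA}{2^k}
&=ML+\sum_{k=0}^{L-1}\frac{V_k^\opt}{2^k}+\sum_{k=0}^{L-2}\frac{\Delta_k}{2^{k+1}}+\frac{\Delta_{L-1}}{2^{L-1}}\\
&\le2N_\opt+M(2L+1).
\end{align*}
Apply \eqref{eq:local}.
\end{proof}

If $K$ and all needs are powers of $2$, then $M<2K$. Theorem \ref{thm:batch} then gives the order $O(K\log(KW))$ of \cite{Vaze}.

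\begin{proof}[Proof of Theorem \ref{thm:main}]
By Theorems \ref{thm:batch} and \ref{thm:lbsqrt}, a menu with one facet is coherent. So exactly one of the three cases holds. If $\min S>K/2$, only one job fits in a slot, and shortest remaining processing time is optimal \cite{Schrage}. The rest of case 1 follows from Theorems \ref{thm:lblog} and \ref{thm:batch}. Case 2 follows from Theorems \ref{thm:lblin} and \ref{thm:track}, and case 3 from Theorems \ref{thm:lbsqrt} and \ref{thm:mw}.
\end{proof}

\section{Coherent Menus}
We now decide coherence for three families. A menu is a \emph{chain} if each of its needs divides every larger one.

\begin{theorem}\label{thm:two}
If $|Y|\le2$, then $S$ is coherent. If $|S|=2$, the converse also holds.
\end{theorem}

\begin{theorem}\label{thm:chain}
A menu $S$ is coherent for every $K\ge\max S$ if and only if it is a chain. A chain has $|Y|=1$ if and only if $(K\bmod\max S)<\min S$.
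\end{theorem}

\begin{theorem}\label{thm:full}
The menu $\{1,\dots,K\}$ is in case 1 of Theorem \ref{thm:main} for $K\le2$, in case 2 for $3\le K\le5$, and in case 3 for $K\ge6$.
\end{theorem}

A bounded ratio is inherited by smaller menus. So, by Theorem \ref{thm:main}, every nonempty subset of a coherent menu is coherent. Our negative results use this fact and the following test.

\begin{lemma}\label{lem:fork}
If $S$ is coherent and $U\subseteq S$, then some point of $P_U$ maximizes $y\cdot x$ over $P_U$ for all $y\in Y$ simultaneously.
\end{lemma}
\begin{proof}
Let $\alpha_1=K\sum_{s\in U}e_s$. The feasible choices of $x_1$ are exactly the points of $P_U$. Take the choice made by a rule that shows coherence.
\end{proof}

\subsection{Proof of Theorem \ref{thm:two}}
Three edges of a polygon have no common point. So Lemma \ref{lem:fork}, with $U=S$, gives the converse. The case $|Y|=1$ was settled above. Let $Y=\{y,y'\}$.

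We construct a rule that minimizes a larger family of workloads. Put $\rho_s=y_s+y'_s>0$ and $\theta_s=y'_s/\rho_s$. For a function $g$ on $[0,1]$, let $f^g$ be the vector with coordinates $\rho_sg(\theta_s)$. Let $\cG$ be the set of continuous, nonnegative, concave, piecewise linear functions on $[0,1]$. The functions $1-\theta$ and $\theta$ lie in $\cG$, and they give $y$ and $y'$.

\begin{lemma}\label{lem:common}
For every $Q\ge0$, some point of $P^Q=\{x\in P:x\le Q\}$ maximizes $f^g\cdot x$ over $P^Q$ for all $g\in\cG$ simultaneously.
\end{lemma}
\begin{proof}
By linear programming duality, $x\in P^Q$ maximizes $f^g\cdot x$ if and only if there is a line $\ell(\theta)=\lambda(1-\theta)+\lambda'\theta$, with $\lambda,\lambda'\ge0$, such that
\begin{enumerate}
\item[(a)] $\lambda=0$ unless $y\cdot x=1$, and $\lambda'=0$ unless $y'\cdot x=1$;
\item[(b)] $x_s=Q_s$ if $g(\theta_s)>\ell(\theta_s)$, and $x_s=0$ if $g(\theta_s)<\ell(\theta_s)$.
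\end{enumerate}
Let $x$ be a maximizer for $g_0(\theta)=1+\theta(1-\theta)$, with line $\ell_0$ and multipliers $\lambda_0,\lambda'_0$. The set on which $g_0\ge\ell_0$ is nonempty. Otherwise $x=0$, and (a) would force $\ell_0=0$. So this set is an interval $I=[\theta^-,\theta^+]$. Since $g_0$ is strictly concave, $x_s=Q_s$ when $\theta^-<\theta_s<\theta^+$. Also $x_s=0$ when $\theta_s\notin I$. Given $g\in\cG$, we find a line that certifies the same $x$.

Case I: $\lambda_0,\lambda'_0>0$. Both facets are tight. Let $\ell$ agree with $g$ at $\theta^-$ and $\theta^+$. If these coincide, let $\ell$ be a supporting line of $g$ there. Then $g\ge\ell$ on $I$, and $g\le\ell$ outside $(\theta^-,\theta^+)$. This gives (b). It also gives $\ell(0),\ell(1)\ge0$, so the multipliers are nonnegative.

Case II: $\lambda_0>0=\lambda'_0$. Then $y$ is tight and $g_0(1)>\ell_0(1)$. So $\theta^-<\theta^+=1$, and $x_s=Q_s$ whenever $\theta_s>\theta^-$. Take $\ell(\theta)=g(\theta^-)(1-\theta)/(1-\theta^-)$. The concave function $g-\ell$ is zero at $\theta^-$ and nonnegative at $1$. It is therefore nonnegative on $I$ and nonpositive to the left of $I$, which gives (b). The case $\lambda'_0>0=\lambda_0$ is symmetric.

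Case III: $\lambda_0=\lambda'_0=0$. Then $x=Q$, and we take $\ell=0$.
\end{proof}

Let the rule choose, in slot $t$, the point of Lemma \ref{lem:common} for $Q=q(t-1)+\alpha_t$. Dualizing the two facet constraints gives
\begin{equation}\label{eq:dual}
\phi_g(Q):=\min_{x\in P^Q}f^g\cdot(Q-x)=\max_{\lambda,\lambda'\ge0}\Big(f^{\min(g,\ell)}\cdot Q-\lambda-\lambda'\Big),
\end{equation}
where $\ell(\theta)=\lambda(1-\theta)+\lambda'\theta$. Note that $\min(g,\ell)\in\cG$ whenever $g\in\cG$.

Let $q'$ be the queue of any fractional schedule. We show by induction on $t$ that $f^g\cdot q(t)\le f^g\cdot q'(t)$ for all $g\in\cG$. Both queues are zero at $t=0$. Put $Q'=q'(t-1)+\alpha_t$. By the induction hypothesis, $f^g\cdot Q\le f^g\cdot Q'$ for all $g\in\cG$. So \eqref{eq:dual} gives
\[
f^g\cdot q(t)=\phi_g(Q)\le\phi_g(Q')\le f^g\cdot q'(t).
\]
In particular, the rule minimizes the workloads of both $y$ and $y'$. \qed

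\subsection{Proofs of Theorems \ref{thm:chain} and \ref{thm:full}}
Both positive results come from one algorithm for unit jobs. Its analysis uses exchanges that are familiar from bin packing \cite{CGJ,MT}.

\medskip
\noindent\textbf{Pair-or-Widest:} If two present jobs have needs that sum to $K$, process them. Otherwise, repeatedly add a job of largest need among those that still fit.

\begin{lemma}\label{lem:pw}
If $S$ is a chain, or if $K\le5$, then \textbf{Pair-or-Widest} minimizes the makespan of every input of unit jobs. Hence $S$ is coherent.
\end{lemma}
\begin{proof}
Let $\cB$ be a schedule that agrees with the algorithm before slot $t$. We make it agree in slot $t$ as well, without increasing its makespan. Every job that we move to an earlier slot is present in slot $t$, so arrival times are respected.

Suppose that the algorithm takes a pair $j,j'$, which $\cB$ processes in slots $t_1\le t_2$. If $t_1<t_2$, swap $j'$ with all the companions of $j$ in slot $t_1$. Their total need is at most $s_{j'}$, so this is feasible. Then swap the contents of slots $t_1$ and $t$.

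Suppose that there is no such pair. We claim that one of the following holds:
\begin{enumerate}
\item[(i)] a job of need $K$ is present;
\item[(ii)] no two present jobs fit together;
\item[(iii)] the present needs form a chain.
\end{enumerate}
This is clear if $S$ is a chain. So let $K\le5$, and assume that (i) fails. For $K=5$, the present needs lie in $\{1,2\}$, $\{1,3\}$, $\{2,4\}$ or $\{3,4\}$. For $K=4$, they lie in $\{1,2\}$, or in $\{2,3\}$ with at most one job of need $2$. For $K\le3$, at most one need is present. Each possibility gives (ii) or (iii).

Let the algorithm pick $j_1,j_2,\dots$ in this order. Suppose that slot $t$ of $\cB$ contains $j_1,\dots,j_{i-1}$ but not $j_i$, and let $R$ be its other jobs. Each job of $R$ fits beside $j_1,\dots,j_{i-1}$, so its need is at most $s_{j_i}$. If the total need of $R$ is at most $s_{j_i}$, swap $R$ with $j_i$. This covers (i) and (ii). Otherwise (iii) holds. Add up the needs in $R$ in nonincreasing order. Each partial sum is a multiple of the next need, and so is $s_{j_i}$. Hence some partial sum equals $s_{j_i}$, and we swap those jobs with $j_i$. In the end, slot $t$ of $\cB$ contains the algorithm's set. That set is maximal, so the two are equal.

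Coherence follows from Remark \ref{rem:makespan}.
\end{proof}

\begin{lemma}\label{lem:pair}
Let $a<b$ be in $S$, and let $g=\gcd(a,b)$. If $K\ge2\operatorname{lcm}(a,b)$, and both $K\bmod a$ and $K\bmod b$ are at least $g$, then $S$ is not coherent.
\end{lemma}
\begin{proof}
Put $a'=a/g$, $b'=b/g$ and $K'=\lfloor K/g\rfloor$. The configurations of $\{a,b\}$ are the nonnegative integer solutions of $a'i+b'j\le K'$. Two values of $j$ in $[0,2a')$ satisfy $b'j\equiv K'\pmod{a'}$. As $K'\ge2a'b'$, both give configurations on the line $a'i+b'j=K'$. So this line carries an edge of $P_{\{a,b\}}$.

By assumption, neither $a'$ nor $b'$ divides $K'$. So neither end of the edge lies on an axis, and each end lies on a further facet. Thus $\{a,b\}$ has at least three facets. It is not coherent by Theorem \ref{thm:two}, and so neither is $S$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:chain}]
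Chains are coherent by Lemma \ref{lem:pw}. Any other menu contains needs $a<b$ with $g=\gcd(a,b)<a$. Lemma \ref{lem:pair} then applies to $K=k\operatorname{lcm}(a,b)+g$, for every $k\ge2$ with $K\ge\max S$.

Now let $S$ be a chain with least need $a$ and largest need $b$. If $K\bmod b\ge a$, then $m_be_b+e_a$ is a configuration that violates the inequality in \eqref{eq:simplex}. Otherwise $sm_s=bm_b=am_a$ for all $s\in S$. The total need of a configuration is a multiple of $a$, so it is at most $am_a$. Dividing by $am_a$ gives the inequality in \eqref{eq:simplex}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:full}]
For $K\le2$, all needs divide $K$, so $|Y|=1$. For $K\ge3$, the configuration $e_1+e_{K-1}$ shows by \eqref{eq:simplex} that $|Y|\ge2$. With Lemma \ref{lem:pw}, this settles $K\le5$.

Let $K\ge6$. Put $y_s=s/K$. Put $y'_s=0$, $1/2$ or $1$ according as $s<K/2$, $s=K/2$ or $s>K/2$. Both $y\cdot x\le1$ and $y'\cdot x\le1$ hold on $P$. Both are facets, because each has $K$ linearly independent tight configurations. For $y$, these are $e_s+(K-s)e_1$ for $1\le s\le K$. For $y'$, they are $e_s$ for $s>K/2$ and $e_s+e_{K-s}$ for $s\le K/2$.

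Take $U=\{2,5\}$ if $K=6$, and $U=\{2,3,K-1\}$ if $K\ge7$. The only maximizer of $y'$ over $P_U$ is $e_{K-1}$. It does not maximize $y$, since the smaller needs in $U$ can fill all $K$ servers. By Lemma \ref{lem:fork}, the menu is not coherent.
\end{proof}

\noindent\emph{Discussion:} For the coherent menus of this section, \textbf{Track} can be made explicit. With two facets, the rule solves one linear program in each slot. For chains and for $K\le5$, we can replace the rule by \textbf{Pair-or-Widest}, run on the input with every job cut into unit jobs. By Lemmas \ref{lem:fill} and \ref{lem:pw}, its workloads are at most those of any schedule, which is all that the proof of Theorem \ref{thm:track} uses. On the negative side, Lemma \ref{lem:pair} applies to ordinary systems. If $K\ge32$ is a power of $2$, then allowing both need $3$ and need $5$ already makes the ratio grow as $\sqrt n$.

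\section{Conclusions}
For a fixed number of servers and a fixed menu, the optimal competitive ratio for preemptive flow time is $1$, logarithmic in the largest size, linear in it, or of order $\sqrt n$ for bounded sizes. The setting of \cite{Vaze} lies in the logarithmic case, and adding a single server can move it to the linear case. An operator who wants a ratio bounded in $n$ for every number of working servers has to offer a divisibility chain.

Two questions remain. First, is coherence decidable in general? The proof of Lemma \ref{lem:gap} certifies its failure by a finite infeasible linear program, but gives no bound on the size of that program. Second, we have not tried to optimize the dependence on $K$, and in the linear case our bounds differ by a factor of order $dK^2$.

\begin{thebibliography}{99}
\bibitem{CGJ} E. G. Coffman, M. R. Garey and D. S. Johnson. Bin packing with divisible item sizes. \emph{Journal of Complexity}, 1987.
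\bibitem{GK} N. Garg and A. Kumar. Minimizing average flow-time: upper and lower bounds. \emph{FOCS}, 2007.
\bibitem{GSHS} I. Grosof, Z. Scully, M. Harchol-Balter and A. Scheller-Wolf. Optimal scheduling in the multiserver-job model under heavy traffic. \emph{Proc. ACM Meas. Anal. Comput. Syst.}, 6(3), 2022.
\bibitem{IKM} S. Im, J. Kulkarni and K. Munagala. Competitive algorithms from competitive equilibria: non-clairvoyant scheduling under polyhedral constraints. \emph{Journal of the ACM}, 65(1), 2018.
\bibitem{LR} S. Leonardi and D. Raz. Approximating total flow time on parallel machines. \emph{J. Comput. Syst. Sci.}, 73(6):875--891, 2007.
\bibitem{LM} Q. Liang and E. Modiano. Minimizing queue length regret under adversarial network models. \emph{Proc. ACM Meas. Anal. Comput. Syst.}, 2018.
\bibitem{Lyakh} A. E. Lyakh. Tight competitive ratios for non-clairvoyant online scheduling with long-term service constraints. arXiv:2612.36838, 2026.
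\bibitem{MSY} S. T. Maguluri, R. Srikant and L. Ying. Stochastic models of load balancing and scheduling in cloud computing clusters. \emph{INFOCOM}, 2012.
\bibitem{MT} S. Martello and P. Toth. Lower bounds and reduction procedures for the bin packing problem. \emph{Discrete Applied Mathematics}, 1990.
\bibitem{Meyn} S. P. Meyn. Sequencing and routing in multiclass queueing networks, part II: workload relaxations. \emph{SIAM J. Control Optim.}, 42(1):178--217, 2003.
\bibitem{MeynBook} S. P. Meyn. \emph{Control Techniques for Complex Networks}. Cambridge University Press, 2007.
\bibitem{Neely} M. J. Neely. Universal scheduling for networks with arbitrary traffic, channels, and mobility. arXiv:1001.0960, 2010.
\bibitem{Schrage} L. Schrage. A proof of the optimality of the shortest remaining processing time discipline. \emph{Operations Research}, 1968.
\bibitem{SW} D. Shah and D. Wischik. Switched networks with maximum weight policies: fluid approximation and multiplicative state space collapse. \emph{Annals of Applied Probability}, 2012.
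\bibitem{TE} L. Tassiulas and A. Ephremides. Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks. \emph{IEEE Trans. Automatic Control}, 1992.
\bibitem{Vaze} R. Vaze. Scheduling multi-server jobs is not easy. \emph{MobiHoc}, pages 171--180, 2024.
\end{thebibliography}

\appendix
\section{Appendix: Proof of Theorem \ref{thm:lblog}}
We follow the construction of \cite{LR}. All jobs have need $a=\min S$, and $m=m_a\ge2$. Let $\cA$ be $c$-competitive.

A phase of even length $\ell$ starts with one long job of size $\ell$. In each of its first $\ell/2$ slots, $m$ unit jobs arrive. In each of its last $\ell/2$ slots, $m-2$ unit jobs arrive. A schedule $\cB$ that processes the long job and $m-1$ unit jobs in every slot ends the phase empty. The input has one phase for each power of $8$ in $[16Kc,W]$, in decreasing order of length. The number $R$ of phases is at least $\log_8(W/(16Kc))-1$.

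Fix a phase. Let $X$ be the number of slots of its first half in which $\cA$ processes its long job. At least $X$ unit jobs remain with $\cA$ at the midpoint. A schedule that follows $\cB$ in earlier phases, and then processes the unit jobs on arrival, has one job at the midpoint. By Lemma \ref{lem:stream}, $\bbE X\le c(K+1)\le\ell/8$.

So $X\le\ell/4$ with probability at least $1/2$. In that event, the long job has remaining size at least $\ell/4$ when its phase ends. All later phases together last fewer than $\ell/7$ slots, so the job is still present after the last phase.

Thus $\cA$ ends the last phase with at least $R/2$ jobs in expectation, while $\cB$ is empty. Lemma \ref{lem:stream} gives $R\le2Kc$. Hence $W\le16Kc\cdot8^{2Kc+1}$, and since $c\ge1$, we get $c=\Omega(\log 2W)$ for fixed $K$. \qed

\end{document}
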